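\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lm}[thm]{LEMMA}
\newtheorem{prop}[thm]{PROPOSITION}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cD}{{\cal D}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\numberwithin{equation}{section}
\begin{document}

\title{\bf Gaussians Determine Two Entropy Constants of Kac's Model on Every Graph, up to a Universal Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assign a nonnegative rate to each pair of coordinates on the sphere $S^{n-1}$. We study two inequalities for the resulting Kac model. One is subadditivity of the entropy for the marginals that omit a pair, which is dual to a Brascamp--Lieb inequality. The other is the logarithmic Sobolev inequality for the diffusion that rotates the pairs. For all $n\ge3$ and all rates, we prove that the best gain over the trivial constant in the first, and the best constant in the second, are given up to a universal factor by radial projections of centered Gaussians with diagonal covariance. Both problems thus reduce to inequalities of Moser--Trudinger type on $n$ points. On the discrete torus of side $L$ and fixed dimension $d$, both constants have the order $L^{-2}$ of the spectral gap if $d\le2$. If $d\ge3$, their orders are $L^{-d}$ and $L^{-d}(\ln L)^{d-1}$ respectively.
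\end{abstract}

\centerline{Mathematics Subject Classification Numbers: 26D15, 60K35, 94A17}

\section{Introduction}

Let $\mu$ be the uniform probability measure on $S^{n-1}$, $n\ge3$. The {\em entropy} of a probability density $f$ with respect to $\mu$ is
$$S(f)=\int f\ln f\dd\mu\ .$$
Let $L_{ij}=v_i\partial_j-v_j\partial_i$ generate the rotations of the $(v_i,v_j)$ plane, and let $Q_{ij}f$ be the average of $f$ over these rotations. Thus $Q_{ij}f$ is the marginal of $f$ on the other $n-2$ coordinates. The dependence of $f$ on the angle of rotation can be measured by entropy or by Fisher information:
$$J^S_{ij}(f)=S(f)-S(Q_{ij}f)\ ,\qquad J^I_{ij}(f)=\int\frac{(L_{ij}f)^2}{f}\dd\mu\ .$$
Fix rates $c_{ij}=c_{ji}\ge0$, that is, a weighted graph on $\{1,\dots,n\}$, and put $|c|=\sum_{i<j}c_{ij}$. We ask two questions.
\medskip

\noindent{\it (1)} What is the largest number $\kappa_S$ such that all smooth positive densities satisfy
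\begin{equation}\label{sub}
\sum_{i<j}c_{ij}S(Q_{ij}f)\le(|c|-\kappa_S)S(f)\ ,\quad\hbox{that is,}\quad
\kappa_SS(f)\le\sum_{i<j}c_{ij}J^S_{ij}(f)\ ?
\end{equation}

\noindent{\it (2)} What is the largest number $\kappa_I$ such that all smooth positive densities satisfy
\begin{equation}\label{lsi}
\kappa_IS(f)\le\sum_{i<j}c_{ij}J^I_{ij}(f)\ ?
\end{equation}

These questions concern the equations $\partial_tf=-\cL f$ with
$$\cL_S=\sum_{i<j}c_{ij}(1-Q_{ij})\qquad{\rm and}\qquad\cL_I=-\sum_{i<j}c_{ij}L_{ij}^2\ .$$
The first is Kac's master equation \cite{K} with collision rates $c_{ij}$. The second describes the Brownian momentum process, a standard model of heat conduction \cite{BO,GKRV}. In both cases, differentiating the entropy gives $S(f_t)\le e^{-\kappa t}S(f_0)$, and in the second $\kappa_I$ is the best possible rate.

The complete graph is well understood. When all $c_{ij}=1$, (\ref{lsi}) is the logarithmic Sobolev inequality on the sphere, and $\kappa_I=2(n-1)$ \cite{MW}. Subadditivity on the sphere was introduced by Carlen, Lieb and Loss \cite{CLL}. Its extensions in \cite{BCM,BCLM,CS} give $\kappa_S\ge\min c_{ij}$, which contains Villani's bound \cite{V} on the entropy production in Kac's model. These estimates give nothing once an edge is missing. For other graphs there is a developed theory of the spectral gap; see \cite{KS,CQS} and the references there. We know of no earlier determination of the order of $\kappa_S$ or $\kappa_I$, even on a lattice. Bristiel and Caputo \cite{BC} study the analog of (\ref{sub}) for permutations, and ask when its constant equals that of a single particle.

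Our guide is the Euclidean theory. Carlen and Cordero--Erausquin \cite{CCE} showed that subadditivity of the entropy is dual to the Brascamp--Lieb inequality \cite{BL}, and that for linear marginals on $\R^n$ its best constant can be computed from centered Gaussians. The sphere is one of their examples of the duality, but their Gaussian theorem does not apply to it. Our main result, Theorem \ref{main}, is a counterpart for the sphere:
\medskip

{\it For every weighted graph, $\kappa_S$ and $\kappa_I$ change by at most a universal factor if only radial projections of centered Gaussians with independent coordinates are allowed as trial densities.}
\medskip

The answer is explicit. Write $\langle\,\cdot\,\rangle$ for the average over $\{1,\dots,n\}$, and put $\psi_S(t)=\ln\cosh t$ and $\psi_I(t)=\cosh t-1$. In each case, $\kappa$ is comparable to the largest $\gamma$ such that
\begin{equation}\label{MT}
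\gamma\,n\ln\big(\langle e^h\rangle\langle e^{-h}\rangle\big)\le\sum_{i<j}c_{ij}\psi(h_i-h_j)\qquad\hbox{for all } h\in\R^n\ .
\end{equation}
Here $e^{h_i}$ is the temperature at site $i$. Continuum versions of such functionals occur in the large deviations of heat flow \cite{BGL}. Inequality (\ref{MT}) is a discrete form of the inequality of Trudinger and Moser \cite{T,M}, and this makes dimension two critical. On a torus of side $L$, we find that both constants have order $L^{-2}$ exactly when $d\le2$. By contrast, Ginzburg--Landau models whose potential is a bounded perturbation of a quadratic have this order in every dimension \cite{LPY}.

We determine orders of magnitude, not exact constants, and we do not treat subadditivity for marginals that omit more than two coordinates.

Section 2 collects facts about the entropy and gives the dual form of (\ref{sub}). Section 3 proves the main theorem. Section 4 evaluates the constants on lattices, and Section 5 gives a dual form of (\ref{lsi}) for ground state eigenvalues. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Outside Section 4, all such constants are universal.

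\section{Duality and some facts about the entropy}

Extend $S$ to nonnegative functions by $S(f)=\int f\ln(f/\int f)$, so that $S$ and the $J_{ij}$ are homogeneous of degree one. On any probability space, Jensen's inequality gives
\begin{equation}\label{leg}
\int fW\le S(f)+\Big(\int f\Big)\ln\int e^W\ .
\end{equation}
The function $\phi(x,m)=x\ln(x/m)-x+m$ is jointly convex, and
\begin{equation}\label{phi}
(\sqrt x-\sqrt m)^2\le\phi(x,m)\asymp(\sqrt x-\sqrt m)^2\big(1+\ln_+(x/m)\big)\ .
\end{equation}
Moreover,
\begin{equation}\label{min}
J^S_{ij}(f)=\int\phi(f,Q_{ij}f)\dd\mu=\min\Big\{\int\phi(f,m)\dd\mu\ :\ m=Q_{ij}m\ge0\Big\}\ .
\end{equation}
Both versions of $J_{ij}$ are convex, and are invariant under changes of sign of the coordinates. From now on, a statement without the index $S$ or $I$ refers to both cases. Put $J=\sum_{i<j}c_{ij}J_{ij}$. Then
\begin{equation}\label{form}
J(f)\ge\int\sqrt f\,\cL\sqrt f\dd\mu\ .
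\end{equation}
In case $S$ this follows from (\ref{phi}), and in case $I$ the left side is four times the right side. We also use the inequality \cite{MW}
\begin{equation}\label{MW}
S(F^2)\le\frac2{n-1}\int_{S^{n-1}}|\nabla F|^2\dd\mu\ .
\end{equation}
It holds on the circle as well, where it yields $J^S_{ij}\le J^I_{ij}$.

\begin{prop}\label{BLdual}
Let $0\le\alpha<|c|$. Then $\alpha\le\kappa_S$ if and only if
$$\int\prod f_{ij}\dd\mu\le\prod\|f_{ij}\|_{L^{p_{ij}}(\mu)}\ ,\qquad p_{ij}=\frac{|c|-\alpha}{c_{ij}}\ ,$$
whenever each $f_{ij}\ge0$ is a function of the coordinates other than $v_i$ and $v_j$. The products run over the pairs $i<j$ with $c_{ij}>0$.
\end{prop}

\pf The heat semigroup on the sphere commutes with every $Q_{ij}$. Smoothing therefore extends (\ref{sub}) to all densities of finite entropy. Now apply \cite[Theorem 2.1]{CCE}. It states that, for measurable maps $\pi_j$ and weights $b_j>0$, the inequality $\sum b_jS(f_{(\pi_j)})\le S(f)$ for the marginals of all such densities is equivalent to $\int\prod f_j\circ\pi_j\le\prod\|f_j\|_{1/b_j}$ for all $f_j\ge0$. \qed
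\medskip

The value $\alpha=0$ is H\"older's inequality, so $\kappa_S$ measures how far its exponents can be lowered.

\section{The entropy inequalities on a general graph}

For $h\in\R^n$, let $X$ have independent centered Gaussian coordinates of variances $e^{h_i}$. The density of $X/|X|$ is
$$f_h(v)=e^{-\sum h_i/2}\Big(\sum_ie^{-h_i}v_i^2\Big)^{-n/2}\ .$$
Define
$$G(h)=\sum_{i<j}c_{ij}\psi(h_i-h_j)\ ,\qquad B(h)=\frac1{n^2}\sum_{i,j}\big(\cosh(h_i-h_j)-1\big)\ ,$$
$$R(h)=n\ln(1+B(h))=n\ln\big(\langle e^h\rangle\langle e^{-h}\rangle\big)\ .$$
With infima over nonconstant $h$, put
$$\kappa_{\cal G}=\inf\frac{J(f_h)}{S(f_h)}\ ,\qquad\gamma=\inf\frac{G(h)}{R(h)}\ .$$
Clearly $\kappa\le\kappa_{\cal G}$. We first find the necessary condition that these trial densities impose.

Radial projection commutes with rotations, and increases neither relative entropy nor Fisher information. Hence
$$J^I_{ij}(f_h)\le(e^{-h_i}-e^{-h_j})^2\,\E X_i^2X_j^2=2\psi_I(h_i-h_j)\ .$$
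Comparing $X$, by means of (\ref{min}), with the Gaussian in which $e^{h_i}$ and $e^{h_j}$ are replaced by their mean, we get $J^S_{ij}(f_h)\le\ln\cosh((h_i-h_j)/2)$. So $J(f_{\pm h})\le2G(h)$ in both cases.

Let $\omega$ have law $\mu$. Then $S(f_h)=\frac n2\E\ln\sum e^{h_i}\omega_i^2-\frac12\sum h_i$, so that
$$S(f_h)+S(f_{-h})=\frac n2\,\E\ln(1+Z)\ ,\qquad Z=\sum_{i\ne j}\omega_i^2\omega_j^2\big(\cosh(h_i-h_j)-1\big)\ .$$
For $i\ne j$ we have $\E\omega_i^2\omega_j^2=1/(n(n+2))$ and $\E\omega_i^4\omega_j^4\le9(\E\omega_i^2\omega_j^2)^2$. Thus $\E Z=nB(h)/(n+2)$ and $\E Z^2\le9(\E Z)^2$. The function $z^{-1}\ln(1+z)$ is convex and decreasing. Jensen's inequality with the weight $Z/\E Z$ therefore gives $\E\ln(1+Z)\ge\frac19\ln(1+9\E Z)$. It follows that $S(f_h)+S(f_{-h})\ge R(h)/18$, and hence $\kappa_{\cal G}\le72\gamma$.

This necessary condition is also sufficient, up to a constant.

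\begin{thm}\label{main}
There is a universal constant $C$ such that for all $n\ge3$ and all rates $c_{ij}\ge0$, in each of the cases $S$ and $I$,
$$\gamma/C\le\kappa\le\kappa_{\cal G}\le72\,\gamma\ .$$
\end{thm}

Only the first inequality remains to be shown, and we may assume $\gamma>0$. The argument has three parts.
\medskip

\noindent{\it Step 1:} We work with random configurations of particles on the $n$ sites. Occupation numbers fluctuate even in equilibrium, so they are too rough to serve as temperatures in (\ref{MT}). We split each site in two, observe one part, and use the conditional mean of the logarithm of the other. Then (\ref{MT}) limits the number of particles on crowded sites.
\medskip

\noindent{\it Step 2:} The coefficients of a spherical harmonic define such a random configuration. We deduce that $\cL\gtrsim\gamma\min(\ell,n)$ on harmonics of degree $\ell$. This controls the entropy coming from the region $f\le e^{Cn}$.
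\medskip

\noindent{\it Step 3:} The same splitting gives the desired inequality with an additive error of order $n$. This controls the remaining region.
\medskip

We record some elementary bounds. By Jensen's inequality,
\begin{equation}\label{Rlow}
R(h)\ge n\ln\langle e^h\rangle-\sum_ih_i\ .
\end{equation}
Let $\lambda$ be the spectral gap of the graph, the best constant in $\lambda\sum_i(u_i-\langle u\rangle)^2\le\sum_{i<j}c_{ij}(u_i-u_j)^2$. Linearizing (\ref{MT}), and then taking $u$ to be an indicator function, we find
\begin{equation}\label{cut}
\gamma\le\frac\lambda2\le\sum_{i\in A,\,j\notin A}c_{ij}\qquad\hbox{for every nonempty proper subset }A\ .
\end{equation}

We start with the first step. For $a>0$, let $w_a(x)=a(a+1)\cdots(a+x-1)/x!$ be the coefficient of $z^x$ in $(1-z)^{-a}$. Then $w_a*w_b=w_{a+b}$. Only finitely many values of $a$ will serve as parameters of a site, and for these $w_a(x)\asymp(1+x)^{a-1}$.

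Let $\Omega_k$ be the set of $\eta\in\{0,1,\dots\}^n$ with $\sum\eta_i=k$. For a vector $a$ put $w_a(\eta)=\prod w_{a_i}(\eta_i)$. A {\em state} with parameters $a$ is a real function $g$ on $\Omega_k$ with $\sum g^2w_a=1$. We regard $\eta$ as random, with law $g^2w_a$. An {\em $ij$-fiber} is a subset of $\Omega_k$ obtained by fixing all coordinates but $\eta_i$ and $\eta_j$. Define
\begin{eqnarray*}
D_{ij}(g)&=&\sum_{\zeta\in\Omega_{k-1}}w_a(\zeta)(\zeta_i+a_i)(\zeta_j+a_j)\big(g(\zeta+e_i)-g(\zeta+e_j)\big)^2\ ,\\
V_{ij}(g)&=&\min_m\sum w_a\,(g-m)^2\ ,\qquad H_{ij}(g)\ =\ \min_{m\ge0}\sum w_a\,\phi(g^2,m)\ ,
\end{eqnarray*}
where $m$ ranges over functions that are constant on $ij$-fibers. The first of these is the Dirichlet form of the symmetric inclusion process \cite{GKRV}.

\begin{lm}\label{two}
Let $g$ be a state with all $a_i=1/4$.
\begin{enumerate}
\item If $h_i=\E\ln(1+\eta_i)$, then $\psi_I(h_i-h_j)\lesssim D_{ij}(g)$ and $\psi_S(h_i-h_j)\lesssim H_{ij}(g)$.
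\item If $t\ge1$, $\xi:\R\to[0,t]$ is $1$-Lipschitz and $h_i=\E\,\xi(\ln(1+\eta_i))$, then $\psi_S(h_i-h_j)\lesssim tV_{ij}(g)$.
\end{enumerate}
\end{lm}

\pf In part 1, let $\xi$ be the identity. Since $\psi$ is convex, we may condition on a fiber $\eta_i=x$, $\eta_j=N-x$, with $N\ge1$. The conditional law is $u^2\nu$, where $u$ is a multiple of $g$ and
$$\nu(x)=w_{1/4}(x)w_{1/4}(N-x)/w_{1/2}(N)\ .$$
The three forms become $V={\rm Var}_\nu(u)$, $H=\nu(u^2\ln u^2)$ and
$$D\asymp\sum_{x=0}^{N-1}(1+x)^{1/4}(N-x)^{1/4}(1+N)^{1/2}\big(u(x+1)-u(x)\big)^2\ .$$
We must estimate $\Delta=\nu(Xu^2)$, where $X(x)=\xi(\ln(1+x))-\xi(\ln(1+N-x))$.

Put $y(x)=(1+x)/(1+N)$. For $1/(1+N)\le r\le1$,
\begin{equation}\label{scale}
\nu(y\le r)\asymp r^{1/4}\ ,\qquad\Big(\mathop{\rm osc}_{\{y\le r\}}u\Big)^2\lesssim r^{3/4}D\ .
\end{equation}
The first estimate holds because $\nu(x)\asymp(1+x)^{-3/4}(1+N)^{-1/4}$ for $x\le N/2$, and the second is the Cauchy--Schwarz inequality. Now $|X(x)|\le|\ln y(x)|+|\ln y(N-x)|$, so $\nu(e^{|X|/16})\lesssim1$. Also $\nu(X)=0$ by symmetry.

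Consequently $\ln\nu(e^{\pm pX})\le Cp^2$ for $0\le p\le1/32$, and (\ref{leg}) gives $p|\Delta|\le H+Cp^2$. Taking for $p$ a small multiple of $\min(1,|\Delta|)$, we get $\psi_S(\Delta)\lesssim H$.

Suppose $D\le1$. Since $\nu(u^2)=1$, (\ref{scale}) with $r=1$ gives $|u^2-1|\lesssim\sqrt D$, and so $|\Delta|\lesssim\sqrt D$. Suppose instead $D>1$, and put $r=1/D$. If the set $\{y\le r\}$ is not empty, the minimum of $u^2$ on it is at most $Cr^{-1/4}$. By (\ref{scale}), so is the maximum. Hence
$$\nu\big(u^2\ln_+(r/y)\big)\lesssim r^{-1/4}\int_0^r\nu(y\le s)\frac{{\rm d}s}{s}\lesssim1\ .$$
In part 1 we have $-X\le\ln(1/y)$, so $-\Delta\le\ln D+C$. By symmetry, $\Delta$ has the same bound. Thus $\psi_I(\Delta)\lesssim D$ in either case.

For part 2, write $u=\nu(u)+u_0$. Then
$$|\Delta|=|2\nu(u)\nu(Xu_0)+\nu(Xu_0^2)|\le C\sqrt V+tV\ ,$$
and we conclude with $\ln\cosh(x+z)\le x^2/2+|z|$. \qed
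\medskip

We now describe the splitting. It is related in spirit to conditioning on a few variables to remove correlations, as in \cite{RT}. Let $g$ be a state with all $a_i\in\{1/2,3/2\}$. Write $\eta=\eta'+\eta''$, where $(\eta',\eta'')$ has the law
$$g(\eta'+\eta'')^2\,w_{a-1/4}(\eta')\,w_{1/4}(\eta'')\ .$$
Given $\eta'$, the law of $\eta''$ is that of a state $g_{\eta'}$ with all parameters $1/4$, namely the normalization of $g(\eta'+\cdot)$. We have
\begin{equation}\label{mono}
\E D_{ij}(g_{\eta'})\le D_{ij}(g)\ ,\quad\E V_{ij}(g_{\eta'})\le V_{ij}(g)\ ,\quad\E H_{ij}(g_{\eta'})\le H_{ij}(g)\ .
\end{equation}
Indeed, the normalization cancels against the law of $\eta'$, and $w_{a-1/4}*w_{1/4}=w_a$. For $D_{ij}$, use in addition $\zeta_i''+1/4\le\eta'_i+\zeta''_i+a_i$. For the other two, use $m(\eta'+\cdot)$ as a competitor, where $m$ is optimal for $g$.

Given $\eta$, the sites are split independently, and $\eta_i''=x$ with probability $w_{1/4}(x)w_{a_i-1/4}(\eta_i-x)/w_{a_i}(\eta_i)$. This law has mean $\eta_i/(4a_i)$, and is $\asymp(1+x)^{-3/4}(1+\eta_i)^{-1/4}$ for $x\le\eta_i/2$. So if
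$$Y_i=\ln\frac{1+\eta_i}{1+\eta_i''}\ge0\ ,\qquad\overline Y_i=\E[Y_i\,|\,\eta']\ ,$$
then for a universal $C_0$,
\begin{equation}\label{Y}
\E[\eta_i'\,|\,\eta]\ge\eta_i/2\ ,\qquad\E[Y_i\,|\,\eta]\le C_0\ .
\end{equation}
Put $M=1+k/n$. Let $\cD=\sum_{i<j}c_{ij}D_{ij}$ in case $I$, and $\cD=\sum_{i<j}c_{ij}V_{ij}$ in case $S$.

\begin{lm}\label{hot}
There is a universal $K\ge2$ with the following property. Let $T(\eta)=\sum_i\eta_i1_{\{\eta_i\ge KM\}}$. For every state on $\Omega_k$ with all $a_i\in\{1/2,3/2\}$,
$$\E T\le k/12+CM\cD(g)/\gamma\ .$$
\end{lm}

\pf Fix an integer $s\ge\max(2,48C_0)$, and put $K=4e^{2s}$. By (\ref{Y}),
$$\E[\eta_i;\eta_i\ge KM]\le2\E[\eta_i';\eta_i\ge KM]\le2\E[\eta_i';\eta_i'\ge e^{2s}M]+\tfrac12\E[\eta_i;\eta_i\ge KM]\ .$$
Also $\sum_i\E[\eta_i';\overline Y_i>s]\le s^{-1}\sum_i\E[\eta_i'Y_i]\le C_0k/s$. Hence $\E T\le k/12+4M\,\E\Theta$, where
$$U=\{i\ :\ \overline Y_i\le s,\ \eta_i'\ge e^{2s}M\}\ ,\qquad\Theta=\sum_{i\in U}\eta_i'/M\le n\ .$$
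By (\ref{mono}), it suffices to prove $\gamma\Theta\lesssim\cD(g_{\eta'})$ for each fixed $\eta'$ with $\Theta>0$. Put $z_i=\ln((1+\eta_i'')/M)$. Then
\begin{equation}\label{z}
\langle e^z\rangle\le1\ ,\qquad z_i\ge\ln\big((1+\eta_i')/M\big)-Y_i\ .
\end{equation}

In case $I$, take $h_i=\E[z_i|\eta']$. Jensen's inequality gives $\langle e^h\rangle\le1$, so $\langle e^{-h}\rangle\ge1$. For $i\in U$ we have $e^{h_i}\ge e^{-s}\eta_i'/M\ge4$, and so
$$\frac1n\sum_j\big(\cosh(h_i-h_j)-1\big)\ge\frac{e^{h_i}}2-1\ge\frac{e^{h_i}}4\ .$$
Thus $B(h)\ge e^{-s}\Theta/(4n)$, and $R(h)\gtrsim\Theta$ because $\Theta\le n$. By Lemma \ref{two}, $\gamma R(h)\le G(h)\lesssim\cD(g_{\eta'})$.

In case $S$, let $U_t=\{i\in U:\eta_i'\ge e^tM\}$ for integers $t\ge2s\ge4$. Since $\Theta\le\sum_te^{t+1}|U_t|$, some such $t$ has $|U_t|\ge e^{-2t}\Theta$. Take $h_i=\E[\min(t,(z_i)_+)\,|\,\eta']$. By (\ref{z}), $\langle h\rangle\le1$, and $h_i\ge t-s\ge t/2$ on $U_t$. With $p=24n/\Theta\ge24$, (\ref{Rlow}) yields
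$$R(ph)\ge n\big(pt/2-2t-\ln(n/\Theta)-p\big)\ge npt/8\ .$$
The function $\ln\cosh\sqrt x$ is concave, so $G(ph)\le p^2G(h)$. By Lemma \ref{two}, $G(h)\lesssim t\cD(g_{\eta'})$. Therefore $\gamma n/p\lesssim\cD(g_{\eta'})$, as required. \qed
\medskip

This finishes the first step. In the second, we use the known relation between $L_{ij}^2$ and the inclusion process \cite{GKRV}. We also use a device of Kim and Sau \cite{KS}, who bound the spectral gap of that process by freezing all particles but one.

\begin{prop}\label{spec}
For $\ell\ge1$, the least eigenvalue $\lambda_\ell$ of $\cL$ on the spherical harmonics of degree $\ell$ satisfies $\lambda_\ell\gtrsim\gamma\min(\ell,n)$.
\end{prop}

\pf The operator $\cL$ acts on homogeneous harmonic polynomials of degree $\ell$, and commutes with changes of sign. So $\lambda_\ell$ has an eigenvector
$$P(v)=2^{-k}\sum_{\eta\in\Omega_k}g(\eta)\frac{v^{2\eta+\epsilon}}{\eta!}\ ,\qquad\epsilon\in\{0,1\}^n\ ,\quad\ell=2k+|\epsilon|\ .$$
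Use the inner product in which the monomials are orthogonal and $\|v^\alpha\|^2=\alpha!$. In it, $L_{ij}$ is skew, and $Q_{ij}$ is the orthogonal projection onto its kernel. Put $a_i=\epsilon_i+1/2$. Then $\|P\|^2=\sum g^2w_a$, and we normalize $g$ to be a state.

With $N_i=v_i\partial_i$, we have $-L_{ij}^2=2N_iN_j+N_i+N_j-v_i^2\partial_j^2-v_j^2\partial_i^2$. This operator replaces $g(\eta)$ by
\begin{eqnarray*}
&&4\eta_i(\eta_j+a_j)\big(g(\eta)-g(\eta-e_i+e_j)\big)\\
&&\qquad+\ 4\eta_j(\eta_i+a_i)\big(g(\eta)-g(\eta-e_j+e_i)\big)+(\epsilon_i+\epsilon_j)^2g(\eta)\ .
\end{eqnarray*}
Hence $\|L_{ij}P\|^2=4D_{ij}(g)+(\epsilon_i+\epsilon_j)^2$. This also identifies the kernel of $L_{ij}$: the form of $1-Q_{ij}$ equals $V_{ij}(g)$ if $\epsilon_i=\epsilon_j=0$, and equals $1\ge V_{ij}(g)$ otherwise. By (\ref{cut}), in both cases
\begin{equation}\label{parity}
\lambda_\ell\ge\max\big(\cD(g),\,\lambda|\epsilon|/4\big)\ .
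\end{equation}
It remains to show $\cD(g)\gtrsim\gamma\min(k,n)$ when $k\ge1$.

For $\zeta\in\Omega_{k-1}$, write $m_i=\zeta_i+a_i$ and $u_i=g(\zeta+e_i)$. The harmonicity of $P$ says that
\begin{equation}\label{harm}
\sum_im_iu_i=0\qquad\hbox{for every }\zeta\ .
\end{equation}
Since $w_a(\zeta)m_i=w_a(\zeta+e_i)(\zeta_i+1)$, every function $\chi$ satisfies
\begin{equation}\label{palm}
\sum_\zeta w_a(\zeta)m_iu_i^2\,\chi(\zeta+e_i)=\E[\eta_i\chi(\eta)]\ .
\end{equation}
In particular $\sum_\zeta w_a(\zeta)\sum_im_iu_i^2=k$. Furthermore,
\begin{equation}\label{poin}
\sum_\zeta w_a(\zeta)\sum_i(u_i-\langle u\rangle)^2\le\frac1\lambda\sum_{i<j}c_{ij}\sum_\zeta w_a(\zeta)(u_i-u_j)^2\le\frac{8\cD(g)}\lambda\ .
\end{equation}
In case $I$, the last step uses $m_im_j\ge1/4$. In case $S$, subtract from $u_i$ and $u_j$ the mean of $g$ on their common fiber, and use $w_a(\zeta)\le2w_a(\zeta+e_i)$.

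Let $A=\{i:\zeta_i\ge KM\}$ and $m(A)=\sum_{i\in A}m_i$. Suppose first that $m(A)>m(A^c)$. Since $\sum m_i\ge k$ and $m_i\le2\zeta_i$ on $A$, we have $T(\zeta+e_i)\ge k/4$ for all $i$. By (\ref{palm}), these $\zeta$ contribute at most $k\,{\mathbb P}(T\ge k/4)\le4\E T$ to the sum representing $k$.

Suppose next that $m(A)\le m(A^c)$. Let $b$ be the mean of $u$ on $A^c$ with the weights $m_i$. By (\ref{harm}) and the Cauchy--Schwarz inequality, $m(A^c)b^2\le\sum_Am_iu_i^2$. Hence
\begin{eqnarray*}
\sum_im_iu_i^2&\le&\sum_{A^c}m_i(u_i-b)^2+2\sum_Am_iu_i^2\\
&\le&2KM\sum_i(u_i-\langle u\rangle)^2+2\sum_Am_iu_i^2\ .
\end{eqnarray*}
Summing over both kinds of $\zeta$, and using (\ref{palm}) and (\ref{poin}), we obtain
$$k\le6\E T+16KM\cD(g)/\lambda\ .$$
By Lemma \ref{hot}, $\cD(g)\gtrsim\gamma k/M\ge\gamma\min(k,n)/2$. \qed
\medskip

\noindent{\bf Remark:} The spectral gap of $\cL$ is comparable to $\lambda$, by the simpler argument of \cite{KS}. Indeed, (\ref{harm}) gives $\sum m_iu_i^2\le(k+1)\sum(u_i-\langle u\rangle)^2$, so $\lambda_\ell\gtrsim\lambda$ by (\ref{parity}) and (\ref{poin}). The polynomials $\sum u_iv_i^2$ give the reverse bound for the gap. Lemma \ref{hot} is what produces growth in $\ell$.
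\medskip

We come to the third step.

\begin{lm}\label{logm}
Every smooth positive density $f$ satisfies
$$-\sum_i\int f\ln(nv_i^2)\dd\mu\lesssim n+J(f)/\gamma\ .$$
\end{lm}

\pf We first prove a discrete version. Split a state $g$ with all $a_i=1/2$, and take $h_i=\E[z_i|\eta']$, with $z_i$ as in (\ref{z}). We claim that
\begin{equation}\label{mass}
\E\ln\langle e^h\rangle\ge-3C_0\ .
\end{equation}
Put $N'=\sum_j(1+\eta_j')$ and $\pi_i=(1+\eta_i')/N'$. By (\ref{z}) and Jensen's inequality,
$$\ln\langle e^h\rangle\ge\ln\frac{N'}{n+k}-\sum_i\pi_i\overline Y_i\ ,\qquad
\ln\frac{N'}{n+k}\ge\sum_i\frac{1+\eta_i}{n+k}\ln\frac{1+\eta_i'}{1+\eta_i}\ .$$
Here $\eta'$ and $\eta''$ play symmetric roles, so the last sum has mean at least $-C_0$. Next let
$$\tilde\pi_i=\frac{1+\eta_i}{1+\eta_i+\sum_{j\ne i}(1+\eta_j')}\ ,\qquad\hbox{so that}\qquad\frac{1+\eta_i'}{1+\eta_i}\,\tilde\pi_i\le\pi_i\le\tilde\pi_i\ .$$
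Given $\eta$, the variable $\tilde\pi_i$ is independent of $\eta_i'$. Thus (\ref{Y}) gives
$$\E\pi_i\overline Y_i=\E\pi_iY_i\le C_0\E\tilde\pi_i\le2C_0\E\pi_i\ ,$$
and (\ref{mass}) follows.

Now $\E h_i\le\E\ln((1+\eta_i)/M)$. Combining (\ref{Rlow}), (\ref{mass}), Lemma \ref{two} and (\ref{mono}), we get
\begin{equation}\label{disc}
-\E\sum_i\ln\frac{1+\eta_i}M\le3C_0n+\frac{\E G(h)}\gamma\lesssim n+\frac1\gamma\sum_{i<j}c_{ij}D_{ij}(g)
\end{equation}
in case $I$, and the same with $H_{ij}$ in place of $D_{ij}$ in case $S$.

By approximation in $C^1$, we may take $f$ to be a polynomial. Averaging $f$ over changes of sign does not increase $J$, and preserves the left side of the lemma. So assume $f=q(v_1^2,\dots,v_n^2)$, with $q$ a polynomial that is positive on the simplex. Let $g_k$ be the state on $\Omega_k$ proportional to $\sqrt{q(\eta/k)}$.

Under the probability $w_{1/2}(\eta)/w_{n/2}(k)$, the vector $\eta$ is multinomial with parameters $(v_i^2)$, where $v$ has law $\mu$. Thus $\eta/k$ converges in law to $(v_i^2)$ as $k\to\infty$. Since $w_{n/2}(k-1)/w_{n/2}(k)\to1$,
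$$D_{ij}(g_k)\to\int v_i^2v_j^2\big((\partial_i-\partial_j)\sqrt q\big)^2\dd\mu=\frac1{16}J^I_{ij}(f)\ .$$
Write $Q_{ij}f=\tilde q(v_1^2,\dots,v_n^2)$. Then $\tilde q(\eta/k)$ is constant on $ij$-fibers, and using a multiple of it as a competitor gives $\limsup H_{ij}(g_k)\le J^S_{ij}(f)$. Finally, $-\sum\ln(nx_i)$ is nonnegative and lower semicontinuous on the simplex. We may therefore pass to the limit in (\ref{disc}). \qed

\begin{lm}\label{defect}
Every smooth positive function $f$ satisfies $S(f)\lesssim J(f)/\gamma+n\int f\dd\mu$.
\end{lm}

\pf Assume $\int f\dd\mu=1$. Let ${\cal T}$ be a minimal spanning tree of the complete graph for the lengths $J_{ij}(f)$. Let $N(t)$ be the number of components of the graph of pairs with $J_{ij}(f)\le t$. If $N(t)\ge2$, the remaining pairs have total rate at least $\gamma N(t)/2$, by (\ref{cut}). Therefore
\begin{equation}\label{tree}
\sum_{ij\in{\cal T}}J^S_{ij}(f)\le\sum_{ij\in{\cal T}}J_{ij}(f)=\int_0^\infty(N(t)-1)\dd t\le2J(f)/\gamma\ .
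\end{equation}
Number the sites so that each $i<n$ has a parent $p(i)>i$ in ${\cal T}$.

Let $v$ have density $f$, and let ${\sf s}$ denote entropy with respect to Lebesgue measure, with the same sign convention as $S$. Let $\sigma_n$ be the area of the sphere, so that $\ln\sigma_n\le Cn-\frac n2\ln n$. Under $\mu$, the vector $(v_1,\dots,v_{n-1})$ has density $2/(\sigma_n|v_n|)$. The sign of $v_n$ contributes at most $\ln2$ to $S(f)$, and so
\begin{equation}\label{chain}
S(f)\le\sum_{i<n}{\sf s}(v_i\,|\,v_1,\dots,v_{i-1})+\ln\sigma_n+\E\ln|v_n|\ .
\end{equation}
The $i$th conditional entropy can only increase if we condition on all coordinates except $v_i$ and $v_{p(i)}$. Then $v_i=r\cos\theta$ with $r$ fixed. Let $b$ be the entropy of this conditional law of $\theta$ relative to the uniform law, so that $\E b=J^S_{ip(i)}(f)$. For uniform $\theta$, the density of $v_i$ would be $1/(\pi r|\sin\theta|)\le1/|v_i\sin\theta|$. By (\ref{leg}), the conditional mean of $-\ln|\sin\theta|$ is at most $2b+C$. Hence
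$${\sf s}(v_i\,|\,v_1,\dots,v_{i-1})\le3J^S_{ip(i)}(f)+C-\E\ln|v_i|\ .$$
Insert this in (\ref{chain}), and use $\ln|v_n|\le-\ln|v_n|$ and (\ref{tree}). The result is
$$S(f)\le6J(f)/\gamma+Cn-\frac12\sum_i\E\ln(nv_i^2)\ ,$$
and Lemma \ref{logm} completes the proof. \qed
\medskip

Removing the error $n$ with the spectral gap, by the method of Rothaus \cite{R}, would cost a factor of $n$. Proposition \ref{spec} allows us to avoid this loss.
\medskip

\noindent{\bf Proof of Theorem \ref{main}:} Let $f$ be a smooth positive density, so that $S(f)=\int\phi(f,1)\dd\mu$. Put $\tau_0=K_0n$, with $K_0\ge2$ a universal constant to be chosen.

We first treat the region $\ln f\ge\tau_0$. Fix a smooth $\beta:\R\to[0,1]$ that is supported in $[1/2,4]$ and equals $1$ on $[1,2]$. For $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}$ put
$$\delta_\tau=\int_{\tau/2\le\ln f\le4\tau}f\dd\mu\ ,\qquad\delta_\tau'=\int_{\tau\le\ln f\le2\tau}f\dd\mu\ .$$
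Discard those $\tau$ with $\delta_\tau=0$, and define
$$\Lambda_\tau=\tau+\ln(1/\delta_\tau)\ ,\qquad\beta_x=\beta(\tau^{-1}\ln x)\ ,\qquad\Psi_\tau(x)=\delta_\tau+x\beta_x^2\ .$$
We claim that
\begin{equation}\label{slices}
\sum_\tau\frac\tau{\Lambda_\tau}J(\Psi_\tau(f))\lesssim J(f)\ .
\end{equation}
As a function of $\sqrt x$, $\sqrt{\Psi_\tau(x)}$ has a universal Lipschitz constant. It is locally constant unless $\ln x\in[\tau/2,4\tau]$, and each $x$ satisfies this for at most four $\tau$. This proves (\ref{slices}) in case $I$.

In case $S$, (\ref{min}) gives $J_{ij}(\Psi_\tau(f))\le\int\phi(\Psi_\tau(f),\Psi_\tau(Q_{ij}f))\dd\mu$. At each point, the integrand vanishes for all but at most eight $\tau$. So it is enough to show
\begin{equation}\label{point}
\phi(\Psi_\tau(x),\Psi_\tau(m))\lesssim(\Lambda_\tau/\tau)\,\phi(x,m)\qquad\hbox{for }x,m>0\ .
\end{equation}
If $\Psi_\tau(x)\le4\max(1,x/m)\Psi_\tau(m)$, this follows from (\ref{phi}) and the Lipschitz bound. Otherwise $\beta_m<\beta_x/2$, and hence $\beta_x\lesssim\min(1,t/\tau)$, where $t=|\ln(x/m)|$. Then
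$$\big(\sqrt{\Psi_\tau(x)}-\sqrt{\Psi_\tau(m)}\big)^2\le x\beta_x^2\lesssim x\min(t,t^2)/\tau\lesssim\phi(x,m)/\tau\ ,$$
while $1+\ln(\Psi_\tau(x)/\Psi_\tau(m))\lesssim\Lambda_\tau$. Again (\ref{point}) follows from (\ref{phi}), and the claim is proved.

Since $\Psi_\tau\ge\delta_\tau$ and $\int\Psi_\tau(f)\dd\mu\le2\delta_\tau$, we have $S(\Psi_\tau(f))\ge\Lambda_\tau\delta_\tau'-2\delta_\tau$. Apply Lemma \ref{defect} to $\Psi_\tau(f)$, multiply by $\tau/\Lambda_\tau\le1$, and sum. By (\ref{slices}),
$$\int_{\ln f\ge\tau_0}\phi(f,1)\dd\mu\le2\sum_\tau\tau\delta'_\tau\lesssim J(f)/\gamma+n\sum_\tau\delta_\tau\ ,$$
with a constant independent of $K_0$. Where $\ln f\ge\tau_0/2$ we have $\phi(f,1)\ge\tau_0f/4$. Thus $\sum\delta_\tau\le16S(f)/\tau_0$, and we may fix $K_0$ so large that
\begin{equation}\label{upper}
\int_{\ln f\ge\tau_0}\phi(f,1)\dd\mu\le CJ(f)/\gamma+S(f)/2\ .
\end{equation}

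Now consider the region $\ln f<\tau_0$. Put $W=1+\min(\ln_+f,\tau_0)$, so that $W\lesssim n$ and $\int e^W\dd\mu\le2e$. On this region, $\phi(f,1)\lesssim(\sqrt f-1)^2W$. Expand $\sqrt f-1=\sum_{\ell\ge0}F_\ell$ in spherical harmonics, and put $F=\sum_{\ell\le n}F_\ell$. Since $0\le\int\sqrt f\dd\mu\le1$, we have $\|F_0\|_2^2\le\sum_{\ell\ge1}\|F_\ell\|_2^2$. The eigenvalue of the spherical Laplacian in degree $\ell$ is $-\ell(\ell+n-2)$. Hence (\ref{leg}) and (\ref{MW}) give
$$\int F^2W\dd\mu\le S(F^2)+2\|F\|_2^2\lesssim\sum_{\ell\ge1}\min(\ell,n)\|F_\ell\|_2^2\ .$$
For the sum over $\ell>n$ we simply use $W\lesssim n$. Together with Proposition \ref{spec} and (\ref{form}), this yields
$$\int_{\ln f<\tau_0}\phi(f,1)\dd\mu\lesssim\sum_{\ell\ge1}\min(\ell,n)\|F_\ell\|_2^2\lesssim\frac1\gamma\int\sqrt f\,\cL\sqrt f\dd\mu\le\frac{J(f)}\gamma\ .$$
Adding (\ref{upper}), we obtain $S(f)\lesssim J(f)/\gamma$. \qed

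\section{Consequences for lattices and other sparse graphs}

In this section the implied constants may depend on $d$.

\begin{thm}\label{torus}
Let the sites be the $n=L^d$ points of $({\mathbb Z}/L{\mathbb Z})^d$, $L\ge3$, with rate $1$ for nearest neighbors and rate $0$ otherwise. Then
$$\kappa_S\asymp\kappa_I\asymp L^{-2}\quad{\rm for}\ d=1,2\ ,$$
while
$$\kappa_S\asymp L^{-d}\qquad{\rm and}\qquad\kappa_I\asymp L^{-d}(\ln L)^{d-1}\quad{\rm for}\ d\ge3\ .$$
\end{thm}

\pf By Theorem \ref{main}, we need only estimate $\gamma$. We always have $\gamma\le\lambda/2\asymp L^{-2}$. For the other upper bounds, let $d\ge3$ and let $L$ be large. Taking $h=t1_{\{0\}}$ with $t\to\infty$ gives $\gamma_S\le2d/n$. The function $h(x)=(2\ln n-{\rm dist}(x,0))_+$ has $G_I(h)\lesssim(\ln n)^d$ and $R(h)\ge n\ln(n/2)$, which gives the bound on $\gamma_I$.

For the lower bounds, assume $\langle h\rangle=0$. Let $\nabla h$ be the vector of differences along the edges, with norms taken for counting measure. We use the standard potential estimate, obtained by averaging over nearly straight lattice paths from $x$:
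\begin{equation}\label{pot}
|h(x)|\lesssim\sum_e|\nabla h(e)|\,(1+{\rm dist}(x,e))^{1-d}\ .
\end{equation}
Put $A=L$ if $d=1$, and $A=1$ otherwise. By (\ref{pot}),
$$\langle|h|^p\rangle^{1/p}\lesssim\sqrt{Ap}\,\|\nabla h\|_2\qquad{\rm for}\ p\ge2\ .$$
This uses Young's inequality if $d=2$, and the Cauchy--Schwarz inequality otherwise. So $h$ is centered and subgaussian, and we get Trudinger's bound
\begin{equation}\label{trud}
R(h)\lesssim nA\|\nabla h\|_2^2\ .
\end{equation}

Write $\nabla h=b^1+b^2$, where $b^1$ keeps the entries of modulus at most $1$. Then $\|b^1\|_2^2+\|b^2\|_1\lesssim G_S(h)$. Correspondingly $h=h^1+h^2$, where $\langle h^j\rangle=0$ and $\nabla h^j$ is the orthogonal projection of $b^j$ onto the space of gradients. The indicator of one edge projects to the gradient of the potential of a unit current between its endpoints. The oscillation of that potential is their effective resistance, which is at most $1$. Hence ${\rm osc}\,h^2\le\|b^2\|_1$, and (\ref{trud}) gives
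$$R(h)\le R(h^1)+n\,{\rm osc}\,h^2\lesssim nA\,G_S(h)\ .$$
This proves the lower bounds on $\gamma_S$. Since $\gamma_I\ge\gamma_S$, it also settles $\gamma_I$ for $d\le2$.

Finally let $d\ge3$, and write $G=G_I(h)\gtrsim\|\nabla h\|_2^2+\|\nabla h\|_{2d}^{2d}$. Split (\ref{pot}) at distance $r\ge1$. H\"older's inequality gives
$$\|h\|_\infty\lesssim r^{1/2}G^{1/(2d)}+r^{1-d/2}G^{1/2}\ .$$
If $G\ge1$ take $r=G^{1/d}$, and if $G<1$ use $\|h\|_\infty\lesssim\|\nabla h\|_2$. Either way $\|h\|_\infty^d\lesssim G$. If $\|h\|_\infty\ge\frac12\ln L$, then $R(h)\le2n\|h\|_\infty\lesssim nG/(\ln L)^{d-1}$. Otherwise
$$R(h)\le\sum_x(2\cosh h(x)-2)\le L^{1/2}\sum_xh(x)^2\lesssim L^{5/2}G\lesssim nG/(\ln L)^{d-1}\ .$$
This completes the proof. \qed
\medskip

\noindent{\bf Remark:} For $d\ge3$ the spectral gap is still of order $L^{-2}$. The smaller entropy constants come from states in which almost all of the energy lies near one site.

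Such states exist on every graph with unit rates and degrees at most $d$. As above, $\kappa_S\lesssim1/n$. With $r=\lceil\sqrt{2\ln n}\,\rceil$ and $n$ large, the function $h=r(r-{\rm dist}(\cdot,x_0))_+$ has $G_I(h)\le e^{Cr}$ and $R(h)\ge n$. Hence $\kappa_I\lesssim e^{C\sqrt{\ln n}}/n$. This applies even to expanders, whose spectral gap is bounded below.

\section{An inequality for ground state eigenvalues}

In \cite[Section 5]{CCE}, an inequality for Fisher information is turned into one for eigenvalues by a Legendre transform. The same can be done here. For a continuous function $W$ on the sphere, let
$${\cal E}(W)=\sup\Big\{\int WF^2\dd\mu-4\sum_{i<j}c_{ij}\int(L_{ij}F)^2\dd\mu\ :\ F\ {\rm smooth},\ \|F\|_2=1\Big\}\ .$$
Thus $-{\cal E}(W)$ is the ground state energy of $4\cL_I-W$.

\begin{thm}
Let $C$ be the constant in Theorem \ref{main}. If $0<\alpha\le\gamma_I/C$, then every continuous $W$ satisfies
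\begin{equation}\label{eig}
{\cal E}(W)\le\alpha\ln\int e^{W/\alpha}\dd\mu\ .
\end{equation}
If $\alpha>72\gamma_I$, then (\ref{eig}) fails for some potential of the form $W=\alpha\ln f_h$.
\end{thm}

\pf Approximating $F^2$ by $F^2+\varepsilon$, we see that ${\cal E}(W)$ is the supremum of $\int Wf\dd\mu-J^I(f)$ over smooth positive densities. If $\alpha\le\gamma_I/C$, then $J^I(f)\ge\alpha S(f)$, and (\ref{leg}) gives (\ref{eig}). If $\alpha>72\gamma_I$, some $h$ has $\alpha S(f_h)>J^I(f_h)$. For $W=\alpha\ln f_h$, the left side of (\ref{eig}) is then positive, and the right side is zero. \qed

\end{document}
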